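\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{\LARGE \bf An energy proof of barrier invariance for the adaptive super-twisting controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This article gives a short proof of the main result of Vi\'e, Fridman, Galeazzi and Papageorgiou on super-twisting control with positive semidefinite barrier gains. For every exponent $\alpha>0$ and every rate-bounded perturbation, a continuous-time trajectory that starts in the barrier set never leaves it. The proof consists of differentiating the energy of the closed loop once. A shifted energy also bounds the gains uniformly in time. The accompanying claim, that dynamic adaptation reaches the barrier set in finite time, is proved for $\alpha\geq\frac12$. For $\alpha<\frac12$ it is proved under the boundedness assumption made inside the original proof, and an explicit example shows that it is false without an additional assumption.
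\end{abstract}

\section{INTRODUCTION}

Tuning a Super-Twisting Sliding Mode Controller (STSMC) normally requires a bound on the rate of the perturbation. Barrier function-based adaptation \cite{obeid2018} avoids this requirement by using gains that grow without bound as the sliding variable approaches a prescribed tolerance.

Obeid et al.\ \cite{obeid2020} analysed the STSMC with a positive definite barrier gain, also allowing for an uncertain control coefficient. They rescale both the state and time by the gain. Invariance of the barrier set then follows from a growth estimate that uses the positive lower bound of the gain. An ultimate bound follows from a discontinuous Lyapunov function and a phase-plane study. The higher-order extension \cite{chitour} also uses gain-dependent coordinates.

Vi\'e et al.\ \cite{vie} introduced positive \emph{semidefinite} barrier gains for the non-homogeneous STSMC. Their main result \cite[Prop.~1]{vie} is the invariance of the barrier set, which underlies their multi-layer scheme and its application in \cite{antenna}. Since these gains vanish at the origin, the rescaling degenerates there. The argument in \cite{vie} carries it out away from the origin, estimates a Lyapunov function built from a logarithm, a saturation and a switching weight, and refers to the proof in \cite{obeid2020} for the last step. A second result \cite[Prop.~2]{vie} concerns finite-time reaching and is approached with another Lyapunov function, taken from \cite{moreno}.

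The present paper stays in the original coordinates and the original time, where the closed loop is a forced Li\'enard oscillator in an infinitely deep potential well. The tools are classical. The energy of a Li\'enard system and its modification by a cross term are textbook devices \cite{khalil}. Related functions appear for the fixed-gain STSMC in \cite{moreno} and for nonlinear PI control in \cite{pi}. Enforcing a constraint through a function that diverges at its boundary is the barrier Lyapunov principle \cite{tee}. The reaching proof follows the pattern of the contradiction argument in \cite[App.~A, first step]{obeid2020}, where the gain is a prescribed function of time. The contributions are:
\begin{itemize}
\item A proof of \cite[Prop.~1]{vie}, for all $\alpha>0$, from a single energy identity. One more computation gives uniform and ultimate bounds.
\item A proof of \cite[Prop.~2]{vie} without a Lyapunov function. No extra assumption is needed for $\alpha\geq\frac12$. For $\alpha<\frac12$ the statement as printed is shown to be false. It is proved in the unperturbed case and when the control or $\dot s$ is bounded, which are the cases treated in \cite{vie}, and also for bounded perturbations.
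\end{itemize}

Section \ref{sec:problem} fixes the setting and Section \ref{sec:main} contains the proofs. Section \ref{sec:layers} treats nested barriers, Section \ref{sec:example} gives the counterexample and Section \ref{sec:conclusions} concludes. The proofs use no outside results beyond the standard existence, uniqueness and continuation theorems for differential equations \cite[Ch.~I]{hale}.

\section{PROBLEM FORMULATION} \label{sec:problem}

Let $\alpha>0$ and write $\lfloor s\rceil^a=|s|^a\operatorname{sgn}(s)$. The scalar plant and its controller are
\begin{equation} \label{eq:plant}
\dot s=u+d(t),\quad u=-k_1\lfloor s\rceil^\alpha+v,\quad \dot v=-k_2\lfloor s\rceil^0 .
\end{equation}
The perturbation $d$ is Lipschitz on $[0,\infty)$, so that $\delta=\dot d$ satisfies $|\delta|\leq\Delta$ for some unknown $\Delta\geq0$. With $\phi=v+d$, the closed loop reads
\begin{subequations} \label{eq:loop}
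\begin{align}
\dot s&=-k_1\lfloor s\rceil^\alpha+\phi,\\
\dot\phi&=-k_2\lfloor s\rceil^0+\delta(t).
\end{align}
\end{subequations}
Solutions are locally absolutely continuous, and differential relations hold almost everywhere. Given $\epsilon>0$, the objective is to bring $s$ into the barrier set $|s|<\epsilon$ and to keep it there.

\section{Analysis of the barrier function-based STSMC} \label{sec:main}

The two modes of adaptation of \cite{vie} are examined in turn.

\subsection{Invariance inside the barrier}

For $|s|<\epsilon$ the gains are
\begin{equation} \label{eq:barrier}
k_1=k(s)=\frac{|s|}{(\epsilon-|s|)^{\alpha+1}},\qquad k_2=k(s)^2 .
\end{equation}
Both $k\lfloor s\rceil^\alpha$ and $k^2\lfloor s\rceil^0$ are $C^1$ functions of $s$, including at $s=0$. Filippov solutions are therefore ordinary Carath\'eodory solutions, and they are unique in the strip $D=\left]-\epsilon,\epsilon\right[\times\mathbb R$. Define the potential
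\begin{equation} \label{eq:G}
G(s)=\int_0^{|s|}k(x)^2\,dx=\int_0^{|s|}\frac{x^2\,dx}{(\epsilon-x)^{2\alpha+2}} .
\end{equation}
Then $G\geq0$ and $G'(s)=k^2\lfloor s\rceil^0$. Since $2\alpha+2>1$, $G(s)\to\infty$ as $|s|\to\epsilon$.

\begin{prop} \label{prop:inv}
Let $\alpha>0$, $|s(0)|<\epsilon$ and $\phi(0)\in\mathbb R$. The solution of \eqref{eq:loop} with the gains \eqref{eq:barrier} exists and satisfies $|s(t)|<\epsilon$ for all $t\geq0$.
\end{prop}

\begin{proof}
Let $[0,T[$ be the maximal interval of existence in $D$ and set $E=G(s)+\frac12\phi^2$. The two terms $\pm k^2\lfloor s\rceil^0\phi$ in $\dot E$ cancel, leaving
\begin{equation} \label{eq:energy}
\dot E=-k^3|s|^\alpha+\phi\,\delta\leq\Delta|\phi|\leq\Delta(1+E).
\end{equation}
Hence $1+E(t)\leq(1+E(0))e^{\Delta t}$. If $T$ were finite, the solution would stay in a sublevel set of $E$. That set is a compact subset of $D$, because $G$ diverges at $\pm\epsilon$, so the solution could be continued beyond $T$. Thus $T=\infty$.
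\end{proof}

This proves \cite[Prop.~1]{vie} in full. The estimate still allows $|s|$ to approach $\epsilon$ as $t\to\infty$. Replacing $\phi$ by $\phi-s$ in the energy excludes that as well.

\begin{prop} \label{prop:uub}
In the setting of Proposition \ref{prop:inv}, let $W=G(s)+\frac12(\phi-s)^2$. There is a constant $C$, depending only on $\alpha$, $\epsilon$ and $\Delta$, such that
\begin{equation} \label{eq:uub}
W(t)\leq e^{-t}W(0)+C,\qquad t\geq0 .
\end{equation}
In particular, $\sup_{t\geq0}|s(t)|<\epsilon$, and $\phi$, $k_1$, $k_2$ are bounded, with ultimate bounds independent of the initial state.
\end{prop}

\begin{proof}
Put $z=\phi-s$ and $q=k\lfloor s\rceil^\alpha-s$. Then $\dot s=z-q$ and $\dot z=-G'+\delta-z+q$, so
\begin{align*}
\dot W&=-G'q-z^2+z(q+\delta)\\
&\leq-G'q-\tfrac12z^2+\tfrac12(|q|+\Delta)^2 .
\end{align*}
Here $G'q=k^3|s|^\alpha-k^2|s|$. Also $G\leq\epsilon k^2$, since $k$ increases with $|s|$. Therefore
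\begin{equation*}
\dot W+W\leq 2\epsilon k^2+\tfrac12(\epsilon^\alpha k+\epsilon+\Delta)^2-|s|^\alpha k^3 .
\end{equation*}
The right-hand side is a continuous function of $s$ alone. It tends to $-\infty$ as $|s|\to\epsilon$, because $k\to\infty$ and the cubic term dominates. It is thus bounded above by some $C>0$, and integration gives \eqref{eq:uub}. The remaining claims hold because the sublevel sets of $W$ are compact subsets of $D$.
\end{proof}

\subsection{Convergence from outside the barrier}

For $|s|\geq\epsilon$, the gains in \cite{vie} follow
\begin{equation} \label{eq:law}
\dot k_1=\frac{k_1}{|\dot s|},\qquad \dot k_2=\frac{k_2}{2|s|^{1-\alpha}},
\end{equation}
from positive initial values. They switch to $\dot k_j=-k_j$, $j=1,2$, once $|s|<\epsilon$. Only \eqref{eq:law} acts before the first entry, so it suffices to study \eqref{eq:loop}, \eqref{eq:law} in the region $s\neq0$. By the symmetry $(s,v,d)\mapsto(-s,-v,-d)$, let $s>0$.

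In this region both gains are strictly increasing, and
\begin{equation} \label{eq:onesided}
\dot s\leq\phi,\qquad \dot\phi\leq\Delta-k_2\leq\Delta .
\end{equation}
Integrating \eqref{eq:onesided} and \eqref{eq:law} gives, for some $c>0$,
\begin{align}
s(t)&\leq c(1+t)^2, \label{eq:quad}\\
k_2(t)&=k_2(0)\exp\Big(\frac12\int_0^t s(\tau)^{\alpha-1}d\tau\Big). \label{eq:k2}
\end{align}

\begin{prop} \label{prop:reach}
Let $\alpha,r>0$, $|s(0)|\geq r$ and $k_1(0),k_2(0)>0$. Assume at least one of the following:
\begin{itemize}
\item[(a)] $\alpha\geq\frac12$;
\item[(b)] $\Delta\leq k_2(0)$, as in the unperturbed case;
\item[(c)] one of $u$, $\dot s$, $d$ stays bounded while $|s|\geq r$.
\end{itemize}
Then every maximal solution of \eqref{eq:loop}, \eqref{eq:law} satisfies $|s(t)|<r$ at some finite time.
\end{prop}

\begin{proof}
Suppose that $s\geq r$ throughout. By Lemma \ref{lem:exist} below, the solution exists for all $t\geq0$. If the increasing gain $k_2$ ever exceeded $\Delta$, then \eqref{eq:onesided} would give $\dot s\leq\phi\to-\infty$, contradicting $s\geq r$. So $k_2\leq\Delta$ at all times. This excludes (b), and by \eqref{eq:k2} it yields
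\begin{equation} \label{eq:finite}
\int_0^\infty s(t)^{\alpha-1}dt<\infty .
\end{equation}
As $s\geq r$, this forces $\alpha<1$. Then \eqref{eq:quad} gives $s^{\alpha-1}\geq c^{\alpha-1}(1+t)^{2\alpha-2}$, so \eqref{eq:finite} forces $\alpha<\frac12$. This excludes (a).

Finally, $u\leq v\leq v(0)-k_2(0)t$, so $u$ is unbounded but bounded above. If $\dot s$ or $d$ were bounded, then $\dot s=u+d$ would be bounded above. Hence $s$ would grow at most linearly, contradicting \eqref{eq:finite} because $\alpha>0$. This excludes (c).
\end{proof}

The choice $r=\epsilon$ gives the conclusion of \cite[Prop.~2]{vie}. The proof in \cite{vie} concerns $0<\alpha<1$. It treats first $\Delta=0$, and then $\Delta>0$ under the assumption that $u$ and $\dot s$ are bounded. These cases fall under (b) and (c).

The law \eqref{eq:law} is singular at $\dot s=0$. The existence of its solutions, which is implicit in \cite{vie}, is verified next.

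\begin{lem} \label{lem:exist}
System \eqref{eq:loop}, \eqref{eq:law} has a local solution from every state with $s,k_1,k_2>0$. A solution with $s\geq r>0$ on a bounded interval $[0,T[$ extends beyond $T$.
\end{lem}

\begin{proof}
Take $k_1$ as the independent variable, denote derivatives with respect to it by a prime, and set $w=v+d(t)-k_1s^\alpha$. The system
\begin{equation*}
t'=\frac{|w|}{k_1},\quad s'=wt',\quad v'=-k_2t',\quad k_2'=\tfrac12k_2s^{\alpha-1}t'
\end{equation*}
is locally Lipschitz, so it has a local solution. At a zero of $w$ all four derivatives vanish and, $d$ being Lipschitz, $w'=-s^\alpha\neq0$. The zeros of $w$ are thus isolated. Hence $k_1\mapsto t$ is strictly increasing, and its inverse is $C^1$ except at isolated points. Being also continuous and monotone, the inverse is locally absolutely continuous. This gives a solution in the time $t$.

For the second claim, \eqref{eq:quad}, \eqref{eq:k2} and $s\geq r$ bound $s$ and $k_2$ on $[0,T[$. So $\dot\phi$ is bounded and $|\phi|\leq M$ for some $M$. Whenever $k_1\geq2Mr^{-\alpha}$, one has $|\dot s|\geq k_1r^\alpha/2$ and $\dot k_1\leq2r^{-\alpha}$, so $k_1$ is bounded too. Thus $s,\phi$ are Lipschitz, while $k_1,k_2$ are monotone and bounded. All four converge as $t\to T$, and the first claim continues the solution from their limit.
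\end{proof}

The switch to $\dot k_j=-k_j$ does not obstruct the entry into the barrier set. Indeed, under \eqref{eq:law},
\begin{equation*}
\ddot s=-k_1s^\alpha/|\dot s|-\alpha k_1s^{\alpha-1}\dot s-k_2+\delta
\end{equation*}
is negative near any zero of $\dot s$, so such a zero is a strict local maximum of $s$. A trajectory arriving at $s=\epsilon$ from above therefore has $\dot s<0$, and $\dot s$ is continuous across the switch.

The two modes can now be combined. As \eqref{eq:barrier} is undefined at $|s|=\epsilon$, the barrier gains take over at $\epsilon/2$, the level used in \cite{obeid2020} and in the proof of \cite[Prop.~1]{vie}.

\begin{cor}
Use \eqref{eq:law}, with positive initial gains, until the first time $\bar t$ at which $|s|\leq\epsilon/2$, and use \eqref{eq:barrier} afterwards. If (a), (b) or (c) holds with $r=\epsilon/2$, then $\bar t$ is finite, $\sup_{t\geq\bar t}|s(t)|<\epsilon$, and both gains are bounded.
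\end{cor}

\begin{proof}
If $|s(0)|>\epsilon/2$, Proposition \ref{prop:reach} gives $\bar t<\infty$. Otherwise $\bar t=0$. Apply Propositions \ref{prop:inv} and \ref{prop:uub} from time $\bar t$.
\end{proof}

\section{Multi-layered barrier functions} \label{sec:layers}

Let $0=\epsilon_0<\epsilon_1<\dots<\epsilon_N$. When dynamic adaptation is inactive, the scheme of \cite{vie} applies \eqref{eq:barrier} with $\epsilon=\epsilon_i$ in the layer $\epsilon_{i-1}<|s|<\epsilon_i$. The layer invariance used in \cite[Eq.~(17)]{antenna} then takes the following form.

\begin{cor}
A continuous-time solution with these gains and $|s(0)|<\epsilon_i$ satisfies $|s(t)|<\epsilon_i$ for as long as it is defined.
\end{cor}

\begin{proof}
Otherwise let $T$ be the first time with $|s(T)|=\epsilon_i$. By continuity, the solution lies in the $i$th layer on some interval $[t_0,T[$. There \eqref{eq:energy} holds with $\epsilon=\epsilon_i$ and bounds $G(s)$, which contradicts $|s|\to\epsilon_i$.
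\end{proof}

No claim is made about continuation across an inner interface, where the gains are singular, or about sampled implementations.

\section{Counterexample} \label{sec:example}

The statement of \cite[Prop.~2]{vie} contains none of the conditions (a)--(c). The following example shows that they cannot simply be dropped, and that the threshold in (a) is sharp.

\begin{prop}
Let $0<\alpha<\frac12$. For any $s(0)>\epsilon$, $v(0)\in\mathbb R$ and $k_1(0),k_2(0)>0$, there is a smooth perturbation $d$ with bounded derivative for which \eqref{eq:plant}, \eqref{eq:law} has a solution with $s$ increasing to infinity.
\end{prop}

\begin{proof}
Set $a=1/(1-2\alpha)$ and
\begin{equation*}
s=s(0)+a\Big(t+\frac{t^2}{2}\Big),\qquad k_1=k_1(0)(1+t)^{1-2\alpha}.
\end{equation*}
Then $\dot s=a(1+t)$ and $\dot k_1=k_1/|\dot s|$. Define $k_2$ by \eqref{eq:k2}, and let
\begin{equation*}
v=v(0)-\int_0^tk_2(\tau)\,d\tau,\qquad d=\dot s+k_1s^\alpha-v .
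\end{equation*}
Equations \eqref{eq:plant} and \eqref{eq:law} hold by construction, and
\begin{equation*}
\dot d=a+k_1s^\alpha\Big(\frac1{\dot s}+\frac{\alpha\dot s}{s}\Big)+k_2 .
\end{equation*}
The function $s$ lies between two positive multiples of $(1+t)^2$. Hence $k_1s^\alpha=O(1+t)$, while the bracket is $O(1/(1+t))$. The gain $k_2$ is bounded by \eqref{eq:k2}, since $2\alpha-2<-1$. Thus $\dot d$ is bounded.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS} \label{sec:conclusions}

With semidefinite barrier gains, reaching the barrier requires infinite energy, while a rate-bounded perturbation supplies only finite energy in finite time. This proves continuous-time invariance for every $\alpha>0$. Dynamic adaptation reaches the barrier set against all rate-bounded perturbations exactly when $\alpha\geq\frac12$. Smaller exponents need a further assumption, such as boundedness of the perturbation itself. A natural next step is a sampled version of \eqref{eq:energy}, which could relate the layer widths to the sampling period.

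\end{document}
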